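# A short proof that the weighted lexicographic rectilinear 1-center in the plane can be found in linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Halman's theorem that a weighted lexicographic rectilinear 1-center of $n$ points in the plane can be found in optimal $\Theta(n)$ time on a real RAM. The algorithm is deterministic and consists of three calls to one routine, which finds a zero of a continuous piecewise linear function using a single pruning rule. Its only black box is linear time median selection.

## 1 Introduction

Let $p_i=(x_i,y_i)$, $i=1,\dots,n$, be points in the plane with weights $\omega_i>0$. For a vector $v\in\mathbb R^n$, let $q(v)$ list the entries of $v$ in non-increasing order, and let $<_L$ denote the lexicographic order. The *weighted lexicographic rectilinear 1-center problem* [O97] asks for a point $p$ that lexicographically minimizes the *distances vector*

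$$q\big(\omega_1\|p-p_1\|_1,\ \dots,\ \omega_n\|p-p_n\|_1\big).$$

Thus the largest weighted distance is minimized first, then the second largest, and so on. We call a minimizer an *optimal center*, and we call one point *better* than another if its distances vector is strictly smaller in the order $<_L$. Arithmetic operations and comparisons on real numbers have unit cost.

Since $|s|+|t|=\max\{|s+t|,|s-t|\}$, the invertible map $(x,y)\mapsto(x+y,x-y)$ turns $l_1$ distances into $l_\infty$ distances. It therefore suffices to solve the problem with the $l_\infty$ norm, which we call the *lex1-center problem*, as in [H03].

Halman [H03] proved that an optimal center can be found in $\Theta(n)$ time, and we know of no other proof. He fixes one coordinate of the center by solving the ordinary 1-center problem. He finds the other by minimizing the upper envelope of $2n$ rays, which is in general discontinuous. The minimization pairs up the rays, divides the pairs into twelve types, and prunes each type separately. Two of the types need a second median test.

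We keep Halman's plan of fixing one coordinate first, but we search over a *distance level* $c$ instead of over the position of the center. The positions allowed at level $c$ form an interval whose signed length is continuous in $c$, and any zero of this length gives the answer. This removes the rays, their discontinuities and the twelve types. The same search also fixes the first coordinate, so no linear programming algorithm is needed.

The tools are classical. Pairing lines and testing the median of their crossings is the method of Megiddo [M83] and Dyer [D84]. Zemel [Z87] gave a related randomized method for finding roots of ranked functions. Moving a common level is the idea behind progressive filling in max-min fairness, and exponential sums are a standard way to express the lexicographic order; see [ASS24] for both. Our contribution is the formulation (1) below, in which a single pruning rule is enough. The one result we use without proof in the algorithm is that a median of $N$ reals can be found deterministically in $O(N)$ time [B73].

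The linear bound is for the center and not for its sorted distances vector. We recall Halman's reduction showing this.

**Observation 1 ([H03])** *In the algebraic computation tree model, computing the optimal distances vector takes $\Omega(n\log n)$ time.*

**Proof:** Given reals $r_1,\dots,r_n$ with maximum $r$ and minimum $r-D$, take the points $(r_i,0)$ and $(r+D,0)$ with unit weights. The largest $l_1$ distance from $(x,y)$ to these points is $D+|x-r|+|y|$, so $(r,0)$ is the only optimal center. Its distances vector is $D$ followed by the numbers $r-r_i$ in sorted order. One scan of this list decides whether the $r_i$ are distinct, a problem that requires $\Omega(n\log n)$ operations in this model [BO83]. ∎

**Organization of the paper:** Section 2 reduces the problem on a line to finding a *tight level*. Section 3 finds such a level in linear time. Section 4 solves the planar problem, and Section 5 treats higher dimensions.

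## 2 The restricted problem vs. the tight level problem

In the *restricted problem* we are given reals $z_i$, weights $\omega_i>0$ and *floors* $a_i\ge0$, for $i=1,\dots,n$. We seek $z\in\mathbb R$ that lexicographically minimizes $q(g(z))$, where

$$g_i(z)=\max\{a_i,\ \omega_i|z-z_i|\}.$$

This is the lex1-center problem on a vertical line, with $a_i$ the weighted horizontal distance from $p_i$ to that line.

For a level $c\ge0$ define

$$J(c)=\big\{z\in\mathbb R:\ \omega_i|z-z_i|\le\max\{c,a_i\}\ \text{ for all } i\big\}. \tag{1}$$

Equivalently, $z\in J(c)$ if and only if $g_i(z)\le\max\{c,a_i\}$ for all $i$. That is, every distance is at most $c$ or sits at its floor. The set $J(c)$ is a closed interval, possibly empty, and it grows with $c$. We call $c$ *tight* if $J(c)$ is a single point, or if $c=0$ and $J(0)\neq\emptyset$.

**Lemma 1** *Let $u,v,a\in\mathbb R^n$ and $c\in\mathbb R$. Suppose that $u_i\le\max\{c,a_i\}$ and $v_i\ge a_i$ for all $i$, and that $v_k>\max\{c,a_k\}$ for some $k$. Then $q(u)<_Lq(v)$.*

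**Proof:** For $M>1$ we have $M^{u_i}\le M^c+M^{a_i}$ and $M^{v_i}\ge M^{a_i}$. Hence

$$\sum_i M^{v_i}-\sum_i M^{u_i}\ \ge\ M^{v_k}-M^{a_k}-nM^c,$$

which is positive for all large $M$. In particular $q(u)\ne q(v)$. After the common initial entries of $q(u)$ and $q(v)$ are cancelled on the left, the sign for large $M$ is decided by the first entry in which they differ. That entry is therefore larger in $q(v)$. ∎

**Theorem 1** *If $c$ is tight, then $J(c)$ is the set of optimal solutions of the restricted problem.*

**Proof:** If $z\in J(c)$ and $z'\notin J(c)$, then Lemma 1 with $u=g(z)$ and $v=g(z')$ shows that $z$ is better than $z'$. Also, $J(c)$ is nonempty and its points are equally good: either there is only one, or $c=0$ and $g(z)=(a_1,\dots,a_n)$ throughout $J(0)$. ∎

## 3 A linear time algorithm for the tight level problem

**Theorem 2** *A tight level $c$ and the interval $J(c)$ can be found in $O(n)$ time.*

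**Proof:** By (1), $J(c)=\{z: -L(c)\le z\le R(c)\}$, where

$$L(c)=\min_i\Big(\frac{\max\{c,a_i\}}{\omega_i}-z_i\Big),\qquad R(c)=\min_i\Big(\frac{\max\{c,a_i\}}{\omega_i}+z_i\Big).$$

Put $h=L+R$. If $h(0)\ge0$, then $0$ is tight. Otherwise it suffices to find a zero of $h$, since $J(c)$ is a single point there. Set $\alpha=0$ and $\beta=\max_i\omega_i|z_1-z_i|$. Then $z_1\in J(\beta)$, so $h(\beta)\ge0$.

By a *line* we mean an affine function of $c$. We maintain the interval $[\alpha,\beta]$ and two nonempty lists, subject to the following invariant.

> We have $h(\alpha)<0\le h(\beta)$. On $[\alpha,\beta]$, the functions $L$ and $R$ are the pointwise minima of the first and the second list, respectively. Each member of a list is a line or a maximum of two lines.

The formulas for $L$ and $R$ supply the initial lists. Let $N$ be the total number of lines stored, counted with multiplicity, so that initially $N=4n$. While $N>2$, perform the following round.

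1. **Pair.** Within each list, group the members that are single lines into disjoint pairs, leaving at most one unpaired. A *corner* is the minimum of such a pair, or a member that is a maximum of two lines. All but at most two lines belong to corners, so there are at least $(N-2)/2>0$ corners.

2. **Test.** If the two lines of a corner meet at exactly one $s\in[\alpha,\beta]$, let $s$ be its *breakpoint*. Otherwise let its breakpoint be $s=\alpha$. In both cases the corner equals one of its lines on $[\alpha,s]$, and one of its lines on $[s,\beta]$. Find a median $m$ of the breakpoints and evaluate $h(m)$ from the lists. Replace $\alpha$ by $m$ if $h(m)<0$, and replace $\beta$ by $m$ otherwise.

3. **Prune.** At least half of the corners now have no breakpoint in the open interval $(\alpha,\beta)$. Each such corner equals one of its two lines throughout $[\alpha,\beta]$, and evaluating at the midpoint tells which. Keep that line and delete the other.

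A round preserves the invariant, takes $O(N)$ time, and deletes at least $(N-2)/4$ lines. Thus $N-2$ drops to at most $3/4$ of its value in each round, and all the rounds together take $O(n)$ time.

When $N=2$, each list is a single line. Then $h$ is affine on $[\alpha,\beta]$ with $h(\alpha)<0\le h(\beta)$, and we find its zero by solving one linear equation. ∎

## 4 A linear time algorithm for the lex1-center problem

**Theorem 3** *The weighted lexicographic rectilinear 1-center problem in the plane can be solved deterministically in $O(n)$ time, and this is optimal. The set of all optimal centers is found within the same bound.*

**Proof:** We work with the $l_\infty$ norm. Apply Theorem 2 with all floors equal to zero, once to the $x_i$ and once to the $y_i$, obtaining tight levels $c_x$ and $c_y$. With zero floors, $J(0)$ has at most one point. So the two intervals returned are single points, say $x^*$ and $y'$. By symmetry assume that $c_x\ge c_y$.

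Every weighted distance from $(x^*,y')$ is at most $c_x$. On the other hand, if $x\ne x^*$ then $\omega_i|x-x_i|>c_x$ for some $i$. Hence $(x^*,y')$ is better than every point off the line $x=x^*$.

On this line, the weighted distance from $(x^*,y)$ to $p_i$ is $\max\{a_i,\omega_i|y-y_i|\}$, where $a_i=\omega_i|x^*-x_i|$. Apply Theorem 2 a third time, to the $y_i$ with these floors, obtaining a tight level $c$. By Theorem 1, the set of optimal centers is $\{x^*\}\times J(c)$.

For the lower bound, place $n\ge2$ points of unit weight at the origin, which is then the only optimal center. Moving any one of them to $(2,0)$ makes $(1,0)$ better than the origin. A correct algorithm must therefore read every point. ∎

Sorting the distances from an optimal center gives the optimal distances vector in $O(n\log n)$ time, which matches Observation 1.

**Example 1** *Take $(-5,0)$, $(5,0)$, $(4,-3)$ and $(0,4)$, with unit weights and the $l_\infty$ norm. The first two calls give $c_x=5$, $x^*=0$, $c_y=3.5$ and $y'=0.5$. The floors are $(5,5,4,0)$, and for $0\le c\le4$ we get $J(c)=\{y:4-c\le y\le1\}$. The tight level is $3$, so the optimal center is $(0,1)$, with distances vector $(5,5,4,3)$. In the formulation of [H03], this optimum lies at a jump of the envelope of the rays. Here it needs no separate treatment.*

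## 5 Concluding remarks

Halman [H03] outlines extensions to $\mathbb R^d$ and to weights that depend on the coordinate. Both follow from Lemma 1 and Theorem 2. Let the weighted distance from $p\in\mathbb R^d$ to $p_i$ be $\max_j\omega_{ij}|p^{(j)}-p_i^{(j)}|$, with all $\omega_{ij}>0$.

We fix the coordinates one at a time. Let $F$ be the affine subspace determined by the coordinates fixed so far, initially $\mathbb R^d$. Let $a_i$ be the largest weighted distance to $p_i$ in those coordinates, initially $0$. Apply Theorem 2 with these floors to each free coordinate $j$, obtaining a tight level $c_j$, and put $c=\max_j c_j$.

The points of $F$ whose weighted distance to each $p_i$ is at most $\max\{c,a_i\}$ form a nonempty box $B$, whose sides are the intervals $J(c)$ of the free coordinates. By Lemma 1, every point of $B$ is better than every point of $F\setminus B$. There are two cases.

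- If $c=0$, all points of $B$ have weighted distances $(a_1,\dots,a_n)$, so $B$ is the set of optimal centers.
- If $c>0$, the side of $B$ in a coordinate with $c_j=c$ is a single point. We fix that coordinate at this point and repeat, stopping if $F$ has become a single point.

There are at most $d$ stages, each with at most $d$ calls to Theorem 2. All optimal centers for this weighted $l_\infty$ distance are therefore found in $O(d^2n)$ time, the bound indicated in [H03].

## References

[ASS24] J. Abernethy, R.E. Schapire and U. Syed, *Lexicographic optimization: algorithms and stability*, arXiv:2405.01387 (2024).

[B73] M. Blum, R. Floyd, V. Pratt, R. Rivest and R. Tarjan, *Time bounds for selection*, J. Comput. System Sci. **7** pp. 448-461 (1973).

[BO83] M. Ben-Or, *Lower bounds for algebraic computation trees*, Proc. **15th** ACM Symposium on Theory of Computing, pp. 80-86 (1983).

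[D84] M.E. Dyer, *Linear time algorithms for two- and three-variable linear programs*, SIAM J. Comput. **13** pp. 31-45 (1984).

[H03] N. Halman, *A linear time algorithm for the weighted lexicographic rectilinear 1-center problem in the plane*, Information Processing Letters **86** pp. 121-128 (2003). Our comparisons refer to the manuscript of December 11, 2002.

[M83] N. Megiddo, *Linear-time algorithms for linear programming in $\mathbb R^3$ and related problems*, SIAM J. Comput. **12** pp. 759-776 (1983).

[O97] W. Ogryczak, *On the lexicographic minimax approach to location problems*, European J. of Operational Research **100** pp. 566-585 (1997).

[Z87] E. Zemel, *A linear time randomizing algorithm for searching ranked functions*, Algorithmica **2** pp. 81-90 (1987).
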